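# A short convergence proof for distributed optimization on directed networks via state decomposition and external input

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short, self-contained proof of the convergence theorem of Xu, Saireke and Wang for distributed optimization with state decomposition and external input. The network is strongly connected with primitive row-stochastic weights, the global cost is strongly convex, and the local gradients are $L$-Lipschitz. The averaging claim is obtained by unrolling the iteration and passing to the limit. Given exact averages, linear convergence follows for every step size below $1/L$ from one scalar inequality for a single agent. The original averaging claim must be read as a limit, because an example shows that its output formula can be wrong at every positive stopping time. We also prove exactness in finite time for a variant with a corrected input and read-out. Privacy is not analyzed.

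**Keywords:** distributed optimization; average consensus; state decomposition; directed graph; linear convergence

## 1. Introduction

In distributed optimization, agents minimize a sum of private costs by communicating with their neighbors. On a directed network, an agent can easily normalize the weights of the messages it receives. The resulting iteration, however, generally computes a weighted average, whereas the gradient of the global cost requires the uniform one.

Two tools address this difficulty. The first is an external input that cancels the unwanted weights as they are learned. It was used by Priolo et al. [1], whose error analysis was extended to non-diagonalizable matrices in [2], and later by Zhang et al. [3]. The second is finite-time consensus, in which an agent recovers the limit of a linear iteration from finitely many of its own values [4, 5]. Such methods also compute the unwanted weights themselves [6].

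To avoid transmitting private values, Wang [7] introduced state decomposition. Chen et al. [8] combined it with finite-time push-sum and gradient descent. Xu, Saireke and Wang [9] replaced push-sum by an external input. Their main convergence result [9, Theorem 1] states that the inner algorithm returns the exact average and that the outer algorithm converges linearly for $0<\eta<1/(\mu+L)$.

The proof in [9] imports two lemmas on the inputs from [3]. Its optimization part follows [8], the closest earlier analysis. It uses a Perron-weighted mean, a specially constructed matrix norm from [10], a norm-equivalence constant, a standard gradient estimate, and a $2\times2$ comparison system. The contributions of the present paper are as follows.

1) We prove the averaging limit and the linear convergence from two elementary lemmas, both proved here in a few lines. For the optimization part we follow one agent, which removes the weighted mean, the special norm and the comparison system. The proof covers the larger range $0<\eta<1/L$, and the individual costs need not be convex.

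2) We correct the finite-time claim. The algorithm of [9] stops after finitely many rounds, but the proof there evaluates its output at the limit. We show that the literal finite-time statement is false. We then prove it for a variant that, after a one-time setup, needs no more rounds per call than [9] allows.

The ingredients are classical. Lemma 1 is the Markov–Doeblin contraction argument [11], and Lemma 2 is the usual gradient estimate, proved by the co-coercivity argument [12]. Viewing a distributed method as inexact gradient descent is standard [13], and the cancellation of the common gradient step already appears in [8, 9]. The finite-time variant uses the ideas of [4–6]. What we add is the shorter route through these ideas and the correction. The separate privacy statement [9, Theorem 2] is not treated.

Section 2 fixes the setting, Section 3 contains the algorithms and the proof, Section 4 gives the example, and Section 5 concludes.

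**Notations:** $\mathbf 1$ is the all-one vector, $e_i$ is the $i$-th standard basis vector, and $\|\cdot\|$ is the Euclidean norm. A nonnegative matrix is *row-stochastic* if its rows sum to one, and *primitive* if one of its powers has only positive entries.

## 2. Preliminaries

### 2.1. Graphs

The agents $1,\dots,n$ are the vertices of a directed graph $\mathcal G$. For $i\ne j$, the weights $a_{ij}$ and $\bar a_{ij}$ are positive if $i$ receives from $j$, and zero otherwise. The weights $a_{ij}$ are used for averaging. The row-stochastic matrix $A=[\bar a_{ij}]$ is used for optimization.

**Assumption 1.** *The graph $\mathcal G$ is strongly connected and $A$ is primitive.*

On a strongly connected graph, positive self-weights make $A$ primitive. Primitivity is implicit in [9], where it is equivalent to the spectral-radius inequality in Lemma 4.

### 2.2. Problem formulation

Agent $i$ holds a differentiable cost $f_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$.

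**Assumption 2.** *For some $\mu>0$ and all $x,h\in\mathbb R^d$,*
$$f(x+h)\ge f(x)+\nabla f(x)^Th+\tfrac{\mu}{2}\|h\|^2 .$$

**Assumption 3.** *Every $\nabla f_i$ is $L$-Lipschitz.*

Thus $f$ has a unique minimizer $x^*$. If Assumption 2 is imposed on $\sum_i f_i$ instead, replace $\mu$ by $\mu/n$ below. The range $0<\eta<1/L$ contains that of [9] under either convention.

### 2.3. State decomposition method

Averaging acts on each coordinate separately, so we describe it for scalar data $b_1,\dots,b_n$ with mean $\bar b$. Put $N=2n$. Agent $i$ splits its value into a shared sub-state $z_{i,0}$ and an internal sub-state $z_{n+i,0}$, with $z_{i,0}+z_{n+i,0}=2b_i$. Hence
$$\frac1N\sum_{\ell=1}^N z_{\ell,0}=\bar b. \tag{2.1}$$
The sub-states are coupled by the row-stochastic matrix
$$M=\begin{bmatrix}[a_{ij}]&\operatorname{diag}(\alpha_i)\\ \operatorname{diag}(\beta_i)&\operatorname{diag}(p_{ii})\end{bmatrix},\qquad a_{ii},\ p_{ii},\ \alpha_i,\ \beta_i>0 .$$
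The construction in [9] needs these positivity conditions, since its inputs divide by the diagonal entries of $M^k$ and by their limits. The graph of $M$ is strongly connected and has a loop at every vertex. Therefore $M$ is primitive and $(M^k)_{\ell\ell}>0$ for all $k$.

## 3. Main results

### 3.1. The algorithms

The agents iterate the auxiliary row vectors
$$s_{\ell,0}=e_\ell^T,\qquad s_{\ell,k+1}=\sum_{m=1}^N M_{\ell m}s_{m,k},$$
so that $s_{\ell,k}=e_\ell^TM^k$. Given positive numbers $h_{\ell,k}$, the sub-states evolve by
$$z_{k+1}=M(z_k+u_k),\qquad u_k=F_k-F_{k-1},\qquad F_{\ell,k}=z_{\ell,0}\Big(\frac1{Nh_{\ell,k}}-1\Big), \tag{3.1}$$
with $F_{-1}=0$. This is the iteration analyzed in [9, (3.7) and (3.11)]. We follow those equations where the subscripts in the componentwise description of [9] differ from them.

**Algorithm 1** (the averaging iteration of [9], evaluated at its limit). Run (3.1) with $h_{\ell,k}=(M^k)_{\ell\ell}$, the $\ell$-th entry of $s_{\ell,k}$. The output is $\lim_{k\to\infty}\frac1N\mathbf 1^Tz_k$.

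**Algorithm 1′** (finite-time variant).

1. *Setup, performed once.* Iterate the auxiliary vectors for $N$ rounds. From the first linear dependence among $s_{i,0},\dots,s_{i,N}$, agent $i$ obtains the monic polynomial $Q_i$ of least degree with $e_i^TQ_i(M)=0$. Write its degree as $D_i+1\le N$. The agent computes
$$R_i(\xi)=\frac{Q_i(\xi)}{\xi-1},\qquad \sum_{k=0}^{D_i}c_{i,k}\xi^k=\frac{R_i(\xi)}{R_i(1)},\qquad \hat\psi_i^T=\sum_{k=0}^{D_i}c_{i,k}s_{i,k}.$$
Then $n-1$ rounds of max-consensus give every agent $D_{\max}=\max_iD_i$.
2. *Each call.* Run (3.1) for $D_{\max}+1$ rounds, where agent $i$ uses $h_{\ell,k}=(\hat\psi_i)_\ell$ for $\ell\in\{i,n+i\}$. Agent $i$ outputs $\sum_{k=0}^{D_i}c_{i,k}z_{i,k+1}$.

**Algorithm 2** (the gradient method of [9]). Start from arbitrary $x_{i,0}\in\mathbb R^d$. At step $t$, apply Algorithm 1 or 1′ to the data $\nabla f_j(x_{j,t})$. With $y_{i,t}$ the output of agent $i$, set
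$$x_{i,t+1}=\sum_{j=1}^n\bar a_{ij}x_{j,t}-\eta y_{i,t}. \tag{3.2}$$

### 3.2. Convergence analysis

We need one lemma on averaging and one on gradient steps.

**Lemma 1.** *If $P$ is row-stochastic and primitive, there are a positive vector $\pi$ and constants $C>0$, $\theta\in(0,1)$ such that $|(P^k)_{ij}-\pi_j|\le C\theta^k$ for all $i,j,k$.*

*Proof.* Choose $r\ge1$ and $\delta\in(0,1)$ such that every entry of $P^r$ is at least $\delta$. Fix $j$, and let $I_k$ be the smallest interval containing the entries of $P^ke_j$. These intervals are nested, because $P$ takes convex combinations. For any vector $y$, the entries of $P^ry$ lie between $\min y+\delta(\max y-\min y)$ and $\max y$. Hence $I_k$ has length at most $(1-\delta)^{\lfloor k/r\rfloor}$, and the intervals shrink to a point $\pi_j\in I_r\subset[\delta,1]$. □

**Lemma 2.** *Under Assumptions 2 and 3, let $0<\eta<1/L$ and $q=1-\eta\mu$. Then $0<q<1$, and for all $x$,*
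$$\|x-\eta\nabla f(x)-x^*\|\le q\|x-x^*\|.$$

*Proof.* Translate so that $x^*=0$ and $f(0)=0$. Then $\frac\mu2\|x\|^2\le f(x)\le\frac L2\|x\|^2$, the upper bound coming from integrating $\nabla f$ along $[0,x]$. So $0<q<1$, and $\varphi(x)=\frac12\|x\|^2-\eta f(x)$ satisfies $0\le\varphi(x)\le\frac q2\|x\|^2$. Put $g=\nabla\varphi(x)=x-\eta\nabla f(x)$. Assumption 2 says that $\varphi(x+h)\le\varphi(x)+g^Th+\frac q2\|h\|^2$. Taking $h=-g/q$ gives
$$0\le\varphi(x-g/q)\le\frac q2\|x\|^2-\frac{\|g\|^2}{2q}.\qquad\square$$

**Theorem 1.** *Let Assumptions 1–3 hold, with weights as in Section 2.*

*1) In Algorithm 1, every sub-state converges to $\bar b$, so the output is exactly $\bar b$. Algorithm 1′ is well defined and gives every agent exactly $\bar b$ in $D_{\max}+1\le 2n$ rounds per call.*

*2) If $0<\eta<1/L$, and in particular if $0<\eta<1/(\mu+L)$, then Algorithm 2 converges linearly: $\max_i\|x_{i,t}-x^*\|=O(\lambda^t)$ for some $\lambda\in(0,1)$.*

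*Proof.* (1) By Lemma 1, $M^k\to\mathbf 1\psi^T$ geometrically for some positive vector $\psi$. Define $w_\ell=z_{\ell,0}/(N\psi_\ell)$. Then $\psi^Tw=\bar b$ by (2.1).

In Algorithm 1, the positive numbers $h_{\ell,k}$ tend geometrically to $\psi_\ell>0$, so $F_k\to w-z_0$ geometrically. Thus $\sum_m u_m$ converges absolutely to $w-z_0$. The entries of all powers of $M$ lie in $[0,1]$. Unrolling (3.1) and applying dominated convergence therefore gives
$$z_k=M^kz_0+\sum_{m=0}^{k-1}M^{k-m}u_m\ \longrightarrow\ \mathbf 1\psi^T\Big(z_0+\sum_{m=0}^\infty u_m\Big)=\mathbf 1\psi^Tw=\bar b\,\mathbf 1 .$$

For Algorithm 1′, we have $Q_i(1)=e_i^TQ_i(M)\mathbf 1=0$, so $R_i$ is a polynomial. The row vector $v=e_i^TR_i(M)$ satisfies $vM=v$, and it is nonzero by the minimality of $Q_i$. Hence
$$v=\lim_{k\to\infty} vM^k=(v\mathbf 1)\psi^T=R_i(1)\psi^T .$$
It follows that $R_i(1)\ne0$ and $\hat\psi_i=\psi$. So $u_0=w-z_0$, all later inputs vanish, and $z_k=M^kw$ for $k\ge1$. The output of agent $i$ is $vMw/R_i(1)=\psi^Tw=\bar b$.

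(2) By part (1), all agents use the same direction $y_{i,t}=\frac1n\sum_j\nabla f_j(x_{j,t})$. Since $A\mathbf 1=\mathbf 1$, induction on (3.2) shows that $x_{i,t}-\sum_j(A^t)_{ij}x_{j,0}$ does not depend on $i$. Lemma 1, applied to $A$, then gives constants $K>0$ and $\theta\in(0,1)$ with
$$\|x_{j,t}-x_{i,t}\|\le K\theta^t\qquad\text{for all } i,j,t. \tag{3.3}$$
Fix one agent $i$ and write (3.2) as a gradient step from its own position:
$$x_{i,t+1}=x_{i,t}-\eta\nabla f(x_{i,t})+\sum_j\bar a_{ij}(x_{j,t}-x_{i,t})-\frac\eta n\sum_j\big(\nabla f_j(x_{j,t})-\nabla f_j(x_{i,t})\big).$$
By (3.3) and $\eta L<1$, each of the last two terms has norm at most $K\theta^t$. Lemma 2 yields
$$\|x_{i,t+1}-x^*\|\le q\|x_{i,t}-x^*\|+2K\theta^t .$$
With $\gamma=\max\{q,\theta\}<1$, induction gives $\|x_{i,t}-x^*\|\le\gamma^t\|x_{i,0}-x^*\|+2Kt\gamma^{t-1}$. This is $O(\lambda^t)$ for every $\lambda\in(\gamma,1)$. □

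**Remark 1.** *The shorter proof loses nothing in the rate. If $A^t\to\mathbf 1\pi^T$, then $A^t-\mathbf 1\pi^T=(A-\mathbf 1\pi^T)^t$ for $t\ge1$. So (3.3) holds for every $\theta$ above the spectral radius $\rho(A-\mathbf 1\pi^T)$. Any $\lambda>\max\{1-\eta\mu,\ \rho(A-\mathbf 1\pi^T)\}$ is therefore admissible, which is the rate given by the comparison system in [9].*

## 4. Numerical example

This example shows that the limit in Algorithm 1 cannot be replaced by a finite stopping time. Take $n=2$ and
$$M=\frac15\begin{bmatrix}3&1&1&0\\1&3&0&1\\1&0&4&0\\0&1&0&4\end{bmatrix}.$$
This matrix is symmetric and strictly diagonally dominant, hence positive definite. In the spectral decomposition of $M^k$, the eigenvalue $1$ contributes $1/4$ to each diagonal entry. The other eigenvalues together contribute a positive amount. Thus $h_{\ell,k}>1/4$ for all $\ell$ and $k$.

Let $z_0=\mathbf 1$, so that $\bar b=1$. Since $\mathbf 1^TM=\mathbf 1^T$, the output formula in step 8 of [9, Algorithm 1], evaluated after any $k\ge1$ rounds, equals
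$$\frac14\mathbf 1^Tz_k=\frac14\mathbf 1^T(z_0+F_{k-1})=\frac1{16}\sum_{\ell=1}^4\frac1{h_{\ell,k-1}}<1 .$$
No stopping rule can make this output exact. The same conclusion holds with the componentwise subscripts printed in [9], because the two agents have identical inputs and every denominator $h_{\ell,k}$ used still exceeds $1/4$.

For comparison, Algorithm 1′ finds $\psi=\frac14\mathbf 1$ and $R_1(\xi)=\xi^3-\frac95\xi^2+\xi-\frac{21}{125}$. Split the data $b=(10,20)$ as $z_0=(0,25,20,15)^T$. Agent 1 observes the values $9,\ \frac{61}5,\ \frac{336}{25},\ \frac{1748}{125}$ and outputs
$$\frac{-21z_{1,1}+125z_{1,2}-225z_{1,3}+125z_{1,4}}4=15=\bar b .$$

## 5. Conclusions

The convergence theorem of [9], with its averaging output read as a limit, follows from the contraction of repeated averaging and the contraction of a gradient step. Exact averaging in finite time fails for the original output formula and holds for Algorithm 1′. The privacy properties of that variant would need a separate analysis.
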